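\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\home}{home}
\DeclareMathOperator{\peak}{peak}

\title{Tight Locality Bounds for Backup Placement\\ in Bounded Disk Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Backup Placement problem every vertex selects a neighbor, and the load, which is the largest number of times a vertex is selected, should be small. Barenboim and Oren obtain load $O(\log\rho)$ in constant time in bounded disk graphs, the wireless networks whose transmission ranges differ by a factor of at most $\rho$. We show that the dependence on $\rho$ is unavoidable, and determine how it decays with the number of rounds $r$ in the $\mathcal{LOCAL}$ model.

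Without geometric information, the best approximation ratio and the best additive excess over the optimal load are both $\Theta(\log\rho/r)$. If vertices know their coordinates and ranges, the best excess is $\Theta(\log\rho/r^2)$. These bounds hold up to additive constants, provided that the network size $n$ may be as large as $\rho$. For general $n$, and every $\alpha$ above an absolute constant, an $\alpha$-approximation without geometry takes $\Theta(\min\{\log\rho/\alpha,\ \log n/\log\alpha\})$ rounds, again up to an additive constant. The lower bounds hold for randomized algorithms and for points on a line. The matching algorithms are deterministic and use messages of unbounded size.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a network without isolated vertices. In a \emph{backup placement} each vertex selects one of its neighbors. The \emph{load} of a vertex is the number of vertices that select it, and the load of the placement is the largest load of a vertex. We write $t$ for the optimal load. A placement of load $L$ has \emph{ratio} $L/t$ and \emph{excess} $L-t$.

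We study the problem in \emph{bounded disk graphs}. Here each vertex $v$ is a point in the plane with a range $R_v\in[1,\rho]$, and $u,v$ are adjacent if and only if their Euclidean distance is at most $\min\{R_u,R_v\}$. For example, $\rho=1$ gives the unit disk graphs, in which $t\le5$. For a second example, put a vertex of range $3^i$ at the point $3^i$ of a line, for $i=0,\dots,k$, and a vertex of range $\rho=3^k$ at the origin. The result is a star, so $t=\Theta(\log\rho)$.

Distributed backup placement was introduced by Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz~\cite{HKPR}. In general graphs a constant ratio can now be achieved in time polylogarithmic in the network size~\cite{ABL,ALPZ,BGW}. Barenboim and Oren~\cite{BO} showed that wireless networks admit much faster solutions. If no vertex has more than $c$ independent neighbors, their algorithm gives load $2c+1$ in $O(1)$ rounds. They later improved this to load $c$ in one round~\cite{BO2}. For bounded disk graphs they prove $c=O(\log\rho)$, and they obtain a constant ratio by treating $\log\rho$ as a constant.

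We ask whether this factor is necessary. The star does not answer the question, since every placement in it is optimal. Nor does the $\Omega(\sqrt{\log n/\log\log n})$ lower bound of~\cite{BO}, which does not concern disk graphs. We are not aware of an earlier trade-off between time and load in terms of $\rho$.

We work in the $\mathcal{LOCAL}$ model: rounds are synchronous, vertices have unique IDs, and messages and local computation are unrestricted. Vertices know $\rho$ and an upper bound $n$ on $|V|$. From now on $\rho\ge4$, and logarithms are binary. An algorithm is \emph{location-aware} if each vertex also knows its coordinates and range. Otherwise it is \emph{geometry-free}, as the algorithms of~\cite{BO,BO2} are. A randomized algorithm must succeed with probability greater than $2/3$.

We prove two tight trade-offs, shown in Table~\ref{tab}. For geometry-free algorithms with $r$ rounds, both the ratio and the excess are $\Theta(\log\rho/r)$. Thus the ratio of~\cite{BO} is optimal among constant-time geometry-free algorithms, up to a constant factor. For location-aware algorithms the excess is $\Theta(\log\rho/r^2)$. Thus even full geometric knowledge does not give load $t+o(\log\rho)$ in constant time. Reaching a sufficiently large constant excess takes $\Theta(\log\rho)$ rounds without geometry and $\Theta(\sqrt{\log\rho})$ rounds with it.

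\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Previous~\cite{BO,BO2} & Geometry-free (this paper) & Location-aware (this paper)\\
\hline
Excess & $O(\log\rho)$ & $\Theta(\log\rho/r)$ & $\Theta(\log\rho/r^2)$\\
\hline
Ratio & $O(\log\rho)$ & $\Theta(\log\rho/r)$ & $O(\log\log\rho)$ in $O(1)$ rounds\\
 & & & $O(1)$ in $O(\log\log\rho)$ rounds\\
\hline
\end{tabular}
\caption{Backup placement in bounded disk graphs with $r\ge1$ rounds in the $\mathcal{LOCAL}$ model. The $\Theta$-bounds hold up to additive constants. Their lower bounds assume $n\ge\rho$.}
\label{tab}
\end{table}

We also determine the dependence on $n$ for geometry-free algorithms. For every $\alpha$ above an absolute constant, ratio $\alpha$ takes $\Theta(\min\{\log\rho/\alpha,\log n/\log\alpha\})$ rounds, up to an additive constant. The hard instances are trees. Hence the $O(\log n)$ running time of~\cite{BO} for trees, planar graphs and graphs of constant arboricity is optimal, even for randomized algorithms.

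\subsection{Our Upper-Bound Techniques}

The usual way to find a short augmenting path is to show that the set of reachable vertices would otherwise grow too fast~\cite{ABL}. Applied to the $O(\rho^2r^2)$ independent vertices of an $r$-hop ball, this only gives ratio $(\rho r)^{O(1/r)}$. Our main tool, Lemma~\ref{lem:short}, is a stronger geometric fact. If independent vertices are placed with capacity $t+s$, where $s$ exceeds a constant, then there are augmenting paths of length $O(\log\rho/s)$, whatever $t$ is. To prove it we follow a cluster of full vertices through decreasing distance scales. Each vertex added to the cluster pays for $\Omega(s)$ halvings of the scale. The length of a shortest tour of the cluster pays for its spread in the plane.

To turn this fact into an algorithm we use the highest-ID rule for combining local solutions, due to Brandt, Maus, Narayanan, Schager and Uitto~\cite{BMNSU}. Our closed pairs are a version of their Hall graphs and of the closed Hall structures of Bourreau and Brandt~\cite{BB}. Our preprocessing adapts the peeling of~\cite{BE} and the selection rule of~\cite{BO,BO2}.

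The location-aware algorithm averages optimal solutions of overlapping groups and rounds the average. Averaging local solutions is a known idea~\cite{KMW,BGW}, and so are random and fixed shifts of quadtrees~\cite{Arora,Chan}. The new part is a weighting of quadtree cells under which the neighbors of a vertex disagree about their groups by only $O(1+\log\rho/r^2)$ in total.

\subsection{Our Lower-Bound Techniques}

Both bounds come from networks on a line that use the available scales economically. A subdivided tree of degree $k$ and depth $h$ needs only $O(kh)$ scales. A vertex near its root cannot tell which side the root is on, as in the classical arguments for regular trees~\cite{Linial,BE}. The term $\log n/\log\alpha$ needs no idea beyond those arguments.

Coordinates reveal the root, so the second bound uses a different network. It is a path of $m$ links, each consisting of $F$ parallel vertices, and it needs $O(mF)$ scales. The middle link cannot tell which end of the path has room. A similar argument for ordinary paths appears in~\cite{FHS}.

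\subsection{The Scope of the Results in Wireless Networks}

Our lower bounds apply also to the $\mathcal{CONGEST}$ model of~\cite{BO}. Our algorithms show that these are the right bounds on locality. They use large messages and large constants, and we do not know whether the same trade-offs hold in $\mathcal{CONGEST}$. We also leave open whether a location-aware algorithm can achieve a constant ratio in constant time.

\section{Backup Placement without Geometric Information}

The algorithm has two stages. The first serves all vertices outside an independent set $U$, and the second serves $U$. We begin with two simple tools.

\begin{lemma}\label{lem:pack}
Let $I$ be an independent set and $\ell>0$. A disk of radius $j\ell$ contains at most $(2j+1)^2$ vertices of $I$ with range at least $\ell$. In particular, a vertex $v$ has at most $25$ neighbors $x\in I$ with $\min\{R_x,R_v\}\in[\ell,2\ell)$.
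\end{lemma}
\begin{proof}
These vertices are more than $\ell$ apart. The disks of radius $\ell/2$ around them are disjoint and lie in a disk of radius $(j+1/2)\ell$. For the second claim take $j=2$.
\end{proof}

Given a total order on $V$, the \emph{order rule} lets every vertex that has an earlier neighbor select the last such neighbor.

\begin{lemma}\label{lem:order}
Under the order rule, the vertices that make no selection are independent. The vertices that select a given vertex $v$ are independent and later than $v$.
\end{lemma}
\begin{proof}
The later endpoint of every edge makes a selection. If $v<x<y$ and $x,y$ are adjacent, then $y$ does not select $v$.
\end{proof}

The first stage has an integer parameter $s\ge25$. Each vertex learns the edges among its neighbors. In each following round we remove every vertex whose remaining neighbors contain no independent set of size greater than $s$. We then order $V$ by removal time, break ties by ID, and apply the order rule.

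\begin{lemma}\label{lem:first}
The first stage takes $O(1+\log\rho/s)$ rounds and creates load at most $s$. The set $U$ of vertices that make no selection is independent.
\end{lemma}
\begin{proof}
Let $p=\lfloor s/25\rfloor$, and let $R$ be the smallest remaining range in some round. By Lemma~\ref{lem:pack}, a remaining vertex of range less than $2^pR$ has at most $25p\le s$ independent remaining neighbors, so it is removed. Hence the smallest range grows by a factor of at least $2^p$ per round. The vertices that select $v$ were all present at the start of the round in which $v$ was removed. The remaining claims now follow from Lemma~\ref{lem:order}.
\end{proof}

We call the vertices of $U$ \emph{clients}. A \emph{partial placement} maps some of the clients to neighbors. A \emph{closed pair} $(W,g)$ consists of a set $W\subseteq V$ and a partial placement $g$ into $W$ that places every client with a neighbor in $W$. In the second stage each client finds the best closed pair near it, and conflicts are resolved by IDs. Algorithm~\ref{alg:closed} gives the pseudocode. The pair in line~1 exists for $d\ge1$, since $W_u$ may be a single neighbor of $u$.

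\begin{algorithm}[h]
\caption{Closed-BP$(G,U,d)$, executed by every client $u\in U$}
\label{alg:closed}
\begin{algorithmic}[1]
\State Find a closed pair $(W_u,g_u)$ of minimum load such that $W_u$ contains a neighbor of $u$ and lies within $d$ hops of $u$.
\State Send $(W_u,g_u)$ to all vertices within $d+1$ hops.
\State Let $y$ be the client of highest ID such that $W_y$ contains a neighbor of $u$. Select $g_y(u)$.
\end{algorithmic}
\end{algorithm}

The algorithm takes $O(d)$ rounds and does not need to know $t$. For the analysis, fix an optimal placement $f$ of $G$. For a partial placement $g$, let $H(g)$ be the directed multigraph on $V$ with one arc from $g(x)$ to $f(x)$ for each client $x$ placed by $g$. The next lemma holds for any set $U\subseteq V$ of clients.

\begin{lemma}\label{lem:closed}
Let $L$ and $\lambda$ be nonnegative integers. Suppose that for every partial placement $g$ of load at most $L$, every vertex has a directed path in $H(g)$, of at most $\lambda$ arcs, to a vertex whose load under $g$ is less than $L$. Then Algorithm~\ref{alg:closed} with $d=2\lambda+1$ creates load at most $L$.
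\end{lemma}
\begin{proof}
Suppose that $x$ selects $v=g_y(x)$. Let $y^*$ be the client of highest ID with $v\in W_{y^*}$. Since $v\in W_y$, the ID of $y$ is at most that of $y^*$. Since $v$ is a neighbor of $x$, it is also at least that of $y^*$. So all clients that select $v$ follow the same placement $g_{y^*}$. It remains to show that each client $u$ finds a pair of load at most $L$.

Let $B$ be the set of vertices within $d$ hops of $u$. Let $g$ be a partial placement into $B$ of load at most $L$ that places as many clients as possible. For $v,v'\in B$, write $v\to v'$ if some client placed at $v$ is adjacent to $v'$. Let $W$ be the set of vertices of $B$ from which zero or more such steps lead to a vertex of load less than $L$. The assumed path from $f(u)$ stays in $B$, so $f(u)\in W$.

Let $x$ be a client with a neighbor $v\in W$. If $x$ were not placed, we could move one client along each step of a shortest sequence from $v$, and then place $x$ at $v$. This contradicts the choice of $g$. So $x$ is placed, $g(x)\to v$, and $g(x)\in W$. Hence $W$ and the restriction of $g$ form the required closed pair.
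\end{proof}

We now show that short paths exist when $U$ is independent. Fix a partial placement $g$ and a scale $\ell>0$. The arc of a client $x$ is \emph{$\ell$-large} if $R_x\ge\ell$. The endpoints of any other arc are at Euclidean distance less than $2\ell$. For a nonempty set $A\subseteq V$ we use the following notions, in which all distances are Euclidean.
\begin{itemize}
\item $A$ is \emph{$\ell$-connected} if joining its pairs at distance at most $8\ell$ gives a connected graph.
\item $\tau(A)$ is the length of a shortest closed tour through $A$. If $A$ is $\ell$-connected, doubling a spanning tree gives $\tau(A)\le16\ell(|A|-1)$.
\item $Z(A,\ell)$ is the set of points within distance $4\ell$ of $A$, and $e(A,\ell)$ is the number of $\ell$-large arcs of $H(g)$ with tail in $Z(A,\ell)$.
\end{itemize}
Define
\[
\Phi(A,\ell)=e(A,\ell)-225\,\tau(A)/\ell,\qquad \beta=17\cdot225,\qquad s_0=3\beta .
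\]

\begin{lemma}\label{lem:halve}
Let $U$ be independent and let $A$ be $\ell$-connected. Let $A'$ be either $A$, or $A$ together with one vertex within distance $2\ell$ of it. Let $A_1,\dots,A_p$ be the maximal $(\ell/2)$-connected subsets of $A'$. Then
\[
\sum_{i=1}^p\Phi(A_i,\ell/2)\le\Phi(A,\ell)+\beta p .
\]
\end{lemma}
\begin{proof}
Distinct sets $A_i$ are more than $4\ell$ apart, so the regions $Z(A_i,\ell/2)$ are disjoint. They all lie in $Z(A,\ell)$. Hence the $\ell$-large arcs contribute at most $e(A,\ell)$ to $\sum_ie(A_i,\ell/2)$.

Any other arc counted in $e(A_i,\ell/2)$ belongs to a client with range in $[\ell/2,\ell)$, located within distance $3\ell$ of $A_i$. Place at most $1+\tau(A_i)/\ell$ marks on a shortest tour of $A_i$ so that every point of the tour is within $\ell/2$ of a mark. Each such client is within $7\ell/2$ of a mark. By Lemma~\ref{lem:pack} at scale $\ell/2$, there are at most $225$ of them per mark. Therefore
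\[
\sum_i\Phi(A_i,\ell/2)\le e(A,\ell)+225p+(225-450)\sum_i\tau(A_i)/\ell .
\]
Since $A'$ is $\ell$-connected, the tours of the $A_i$ can be joined by $p-1$ doubled segments of length at most $8\ell$. So $\tau(A)\le\tau(A')\le\sum_i\tau(A_i)+16\ell(p-1)$. Substituting this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:short}
Let $U$ be independent, let $s\ge s_0$ be an integer, and let $g$ be a partial placement of load at most $t+s$. Every vertex $v$ has a directed path in $H(g)$, of at most $6\beta(1+\log\rho)/s$ arcs, to a vertex of load less than $t+s$.
\end{lemma}
\begin{proof}
Let $D=\lfloor s/(3\beta)\rfloor$ and $\sigma=\beta D$, so that $\beta\le\sigma\le s/3$. We maintain a scale $\ell$, an $\ell$-connected set $A$, and a counter $j\in\{0,\dots,D\}$ with
\begin{equation}\label{eq:inv}
\Phi(A,\ell)\le\sigma|A|+\beta j .
\end{equation}
Initially $A=\{v\}$, $\ell=2\rho$ and $j=0$. No arc is $\ell$-large, so $\Phi=0$. A step has two parts.

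\emph{Growing.} If $j<D$, put $A'=A$ and $j'=j$. If $j=D$ and $A$ contains a vertex of load less than $t+s$, stop. In the remaining case, $(t+s)|A|$ arcs have their tail in $A$ and at most $t|A|$ have their head in $A$. So at least $s|A|$ arcs leave $A$. On the other hand, by~\eqref{eq:inv} and the bound on $\tau(A)$,
\[
e(A,\ell)\le\sigma(|A|+1)+16\cdot225\,(|A|-1)\le2\sigma|A|<s|A| .
\]
Thus some arc leaving $A$ is not $\ell$-large. Let $A'$ be $A$ together with the head of this arc, and put $j'=0$.

\emph{Halving.} Whenever we have not stopped, $\Phi(A,\ell)\le\sigma|A'|+\beta j'$. Lemma~\ref{lem:halve} gives
\[
\sum_i\Phi(A_i,\ell/2)\le\sigma|A'|+\beta j'+\beta p\le\sum_i\bigl(\sigma|A_i|+\beta(j'+1)\bigr).
\]
So some triple $(A_i,\ell/2,j'+1)$ satisfies~\eqref{eq:inv}, and we continue with it.

After every $D$ halvings the process either stops or adds a vertex. Adding a vertex requires a client of range less than $\ell$, hence $\ell>1$. So the process stops after at most $(1+\log\rho)/D\le6\beta(1+\log\rho)/s$ additions. After $i$ additions, every vertex of $A$ is reachable from $v$ by at most $i$ arcs.
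\end{proof}

Combining Lemmas~\ref{lem:first}, \ref{lem:closed} and~\ref{lem:short}, with $L=t+s$, gives the following result.

\begin{theorem}\label{thm:free}
For every integer $s\ge s_0$, a deterministic geometry-free $\mathcal{LOCAL}$ algorithm computes a placement of load at most $t+2s$ in bounded disk graphs in $O(1+\log\rho/s)$ rounds. In particular, for every $r\ge1$, excess $O(1+\log\rho/r)$ is achievable in $O(r)$ rounds.
\end{theorem}

Here and in Theorem~\ref{thm:aware}, $O(r)$ rounds can be replaced by $r$ rounds in the bound on the excess. We rescale $r$, and use the one-round algorithm of~\cite{BO2} when $r$ is below a constant.

\begin{corollary}\label{cor:free}
For every integer $\alpha>2s_0$, a deterministic geometry-free $\mathcal{LOCAL}$ algorithm achieves ratio $\alpha$ in bounded disk graphs in $O(1+\min\{\log\rho/\alpha,\log n/\log\alpha\})$ rounds.
\end{corollary}
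\begin{proof}
For the first term use Theorem~\ref{thm:free} with $s=\lfloor(\alpha-1)/2\rfloor$. For the second, use Lemma~\ref{lem:closed} with $U=V$ and $L=\alpha t$, together with the growth argument of~\cite{ABL}. Let $S_i$ be the set reachable from a given vertex by at most $i$ arcs. If all its vertices have load $L$, then $f$ maps $\alpha t|S_i|$ clients into $S_{i+1}$, so $|S_{i+1}|\ge\alpha|S_i|$. Hence $\lambda=\lfloor\log n/\log\alpha\rfloor$ suffices.
\end{proof}

\section{Backup Placement with Known Locations}

Let $K=\lfloor\log\rho\rfloor$. The \emph{level} of a vertex $v$ is $b_v=\lfloor\log R_v\rfloor$. We first order the vertices by range, break ties by ID, and apply the order rule. A vertex $x$ that makes no selection has $R_x\le R_v$ for all its neighbors $v$. If one of them has $b_v\le b_x+4$, then $x$ selects such a neighbor. By Lemmas~\ref{lem:pack} and~\ref{lem:order}, this preprocessing creates load at most $25+125$.

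The remaining vertices are the \emph{clients}. They are independent, and $b_x+5\le b_v$ whenever a client $x$ is adjacent to $v$. Every vertex is adjacent to at most $25$ clients of each level.

A point $o$ defines a \emph{quadtree}. For $z=0,\dots,K$, its \emph{cells} of level $z$ are the half-open squares of the grid of side $2^{z-1}$ with origin $o$. A vertex $v$ \emph{occupies} a cell $Q$ of level $z$ if $v\in Q$ and $b_v\ge z$. The occupants of a cell form a clique. For an occupied cell $Q$ of level $z$ we define the following.
\begin{itemize}
\item $\tp(Q)$ is the largest level of an occupant of $Q$. The cell is \emph{terminal} if $\tp(Q)=z$.
\item The \emph{span} of $Q$ consists of the cells of levels $z,\dots,\tp(Q)$ that contain $Q$. An occupant of $Q$ of level $\tp(Q)$ occupies all of them.
\item The \emph{chain} of $Q$ consists of $Q$ and its successive parents, up to and including the first terminal cell. It contains the span of $Q$, and $\tp$ is nondecreasing along it.
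\end{itemize}

The \emph{disk} of a client $x$ is the disk of radius $R_x$ around it. Let $\home(x)$ be the smallest cell containing this disk. We call $x$ \emph{regular} if this cell exists and is occupied by all neighbors of $x$.

For a regular client $x$, let $z_0$ be the level of $\home(x)$. Let $z_{i+1}$ be the value of $\tp$ at the cell of level $z_i$ on the chain of $\home(x)$. The cells of this chain with level at most $z_j$ are \emph{within $j$ jumps} of $x$. Each jump is covered by a single vertex, and the occupants of a cell form a clique. So all occupants of these cells are within $j+2$ hops of $x$.

The algorithm computes a fractional placement and then rounds it. We start with the partition used for rounding.

\begin{lemma}\label{lem:classes}
In $O(d)$ rounds the clients can be partitioned into classes, such that the members of a class are within $O(d)$ hops of each other and each vertex is adjacent to at most $M$ classes. We may take either (a) $d=1$ and $M=O(\log\log\rho)$, or (b) $d=\log\log\rho$ and $M=6$.
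\end{lemma}
\begin{proof}
Use the three quadtrees with origins $(i2^K/3,\,i2^K/3)$, for $i=0,1,2$. At level $z$, parallel grid lines of different quadtrees are at least $2^{z-1}/3$ apart. For $z=b_x+5$ this exceeds $2R_x$. At this level the disk of $x$ meets vertical lines of at most one quadtree, and horizontal lines of at most one. So $x$ is regular in some quadtree, and it joins the first such quadtree. We treat each quadtree separately.

The \emph{rank} of a cell of level $z$ is the largest $\nu$ such that $2^\nu$ divides $z+1$. Ranks are at most $\log(K+1)$. Between two levels of equal rank there is one of higher rank. So the span of $Q$ has a unique cell of highest rank, which we denote by $\peak(Q)$.

(a) Label $x$ by $\peak(\home(x))$, which is within one jump of $x$. Clients with the same label form a class. If $x$ is adjacent to $v$, the span of $\home(x)$ consists of cells containing $v$, and it includes level $b_v$. Suppose that its peak has level $z$ and rank $\nu$. Then $z+1$ is the only multiple of $2^\nu$ in an interval containing $b_v+1$. This leaves at most two labels for each $\nu$.

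(b) Call $Q$ \emph{high} if $\peak(Q)=Q$. A high cell is a \emph{cut} if its span contains no other high cell. Starting at $\home(x)$, move to the peak of the current cell until a high cell is reached. Each such move raises the rank. Then, while the current cell is not a cut, move to another high cell in its span. Each such move lowers the rank. Since $\tp$ is nondecreasing along the chain, there is a cut within $2\log(K+1)$ jumps of $x$. Label $x$ by the first cut on the chain of $\home(x)$.

A vertex $v$ occupies at most one cut, since the higher of two would lie in the span of the lower. A client adjacent to $v$ is labeled either by this cut, or by the lowest cut that contains $v$ and has level above $b_v$. This gives at most two labels per quadtree.
\end{proof}

In a \emph{fractional placement} each client divides one unit among its neighbors. We construct one for an integer parameter $r\ge1$, first for a fixed quadtree. Let $\delta=\lceil K/r\rceil$. For an occupied cell $Q$ of level $z$ put $\theta(Q)=\min\{\tp(Q),z+\delta\}$. Writing $Q^+$ for the parent of $Q$, define the \emph{weight}
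\[
\omega(Q)=\begin{cases}
r&\text{if $Q$ is terminal},\\
0&\text{if }\tp(Q)\ge z+\delta,\\[2pt]
\dfrac{1+\theta(Q^+)-\theta(Q)}{\theta(Q^+)-z}&\text{otherwise.}
\end{cases}
\]
A non-terminal cell has $z+1\le\theta(Q)\le\theta(Q^+)$, so its weight lies in $[0,1]$.

Lay out the cells of the chain of $Q$ as consecutive intervals starting at $0$, with lengths equal to their weights. Let $\pi_Q$ be the distribution of the cell hit by a uniform point of $[0,r)$. Write $\|\pi'-\pi\|=\sum_C\max\{0,\pi'(C)-\pi(C)\}$ for the total variation distance. If $Q'$ is on the chain of $Q$, and the cells before it have total weight $y$, then $\pi_{Q'}$ corresponds to a uniform point of $[y,y+r)$. Hence
\begin{equation}\label{eq:tv}
\|\pi_{Q'}-\pi_Q\|\le y/r .
\end{equation}

For a regular client put $\pi_x=\pi_{\home(x)}$. The \emph{group} of a cell $C$ consists of the regular clients $x$ with $\pi_x(C)>0$. Let $f_C$ be the lexicographically first placement of this group with minimum load. Its load is at most $t$. Algorithm~\ref{alg:frac} averages these placements.

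\begin{algorithm}[h]
\caption{Fractional-BP$(G,r)$, executed by every client $x$}
\label{alg:frac}
\begin{algorithmic}[1]
\For{each origin $o\in[0,2^K)^2$}
\If{$x$ is regular} give the amount $\pi_x(C)$ to $f_C(x)$, for each $C$ with $\pi_x(C)>0$.
\Else{} give the whole unit to a neighbor of lowest level, breaking ties by ID.
\EndIf
\EndFor
\State Output the average of these divisions over a uniform origin $o$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:frac} can be executed deterministically in $O(r)$ rounds.
\end{lemma}
\begin{proof}
Fix an origin and a regular client $x$, with jump levels $z_0,z_1,\dots$. Call an index $i$ \emph{short} if $z_i<z_{i+1}$ and $z_{i+2}-z_i<\delta$. For such an $i$, the chain cells of levels $z_i,\dots,z_{i+1}$ have $\theta=\tp\le z_{i+2}$. The weights at levels $z_i,\dots,z_{i+1}-1$ are then given by the third case of the definition. Their denominators are at most $z_{i+2}-z_i$, and their numerators sum to $(z_{i+1}-z_i)+(z_{i+2}-z_{i+1})$. So these weights sum to at least $1$.

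At most $2K/\delta\le2r$ indices satisfy $z_{i+2}-z_i\ge\delta$. Within $3r$ jumps we therefore reach the terminal cell or pass $r$ short indices. In both cases $\pi_x$ is supported within $3r$ jumps of $x$. Hence $\pi_x$ is determined by the $O(r)$-hop neighborhood of $x$, and the group of any cell lies within $3r+2$ hops of its occupants. After collecting its $O(r)$-hop neighborhood once, $x$ can evaluate its division for every origin and take the average.
\end{proof}

\begin{lemma}\label{lem:load}
Algorithm~\ref{alg:frac} creates fractional load at most $t+O(1+K/r^2)$.
\end{lemma}
\begin{proof}
Fix a vertex $v$ of level $b$, and at first fix the origin. Let $Q_0,\dots,Q_b$ be the cells occupied by $v$, and put $\pi=\pi_{Q_0}$. These cells begin the chain of $Q_0$, and they include the homes of all regular clients adjacent to $v$. Let $N_z$ be the number of clients adjacent to $v$ whose disk lies in no cell of level $z$.

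Irregular clients give $v$ at most $N_b$. By~\eqref{eq:tv}, the regular clients $x$ adjacent to $v$ give it
\[
\sum_C\ \sum_{x:f_C(x)=v}\pi_x(C)\ \le\ \sum_C\pi(C)\,t+\sum_x\|\pi_x-\pi\|\ \le\ t+\frac1r\sum_{z<b}\omega(Q_z)N_z .
\]
Let $Y_z$ be the number of clients counted in $N_z$ that have level less than $z$. Every client adjacent to $v$ has level less than $b$, so $N_z\le25(b-z)+Y_z$.

Suppose that $z<b$ and $\omega(Q_z)>0$. Then $b\le\tp(Q_z)<z+\delta$. So $z>b-\delta$ and $\theta(Q_{z+1})\ge b$, which gives
\[
\omega(Q_z)(b-z)\le1+\theta(Q_{z+1})-\theta(Q_z).
\]
Let $J$ be the set of levels $z\ge0$ with $b-\delta<z<b$. The right-hand side is positive for all $z\in J$. Its sum over $J$ telescopes to at most $3\delta$, because the values of $\theta$ involved lie in $[b-\delta,b+\delta]$. Using also $\omega(Q_z)\le1$, the load of $v$ is at most
\[
t+Y_b+\frac1r\Bigl(75\delta+\sum_{z\in J}Y_z\Bigr).
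\]

Now let the origin be uniform. A disk of radius $R$ meets a grid line of level $z$ with probability at most $8R/2^z$. Hence $\mathbb E[Y_z]\le\sum_{i<z}25\cdot8\cdot2^{i+1-z}\le400$. The average load is at most $t+400+475\delta/r$.
\end{proof}

We summarize this section in the next theorem.

\begin{theorem}\label{thm:aware}
For every integer $r\ge1$, a deterministic location-aware $\mathcal{LOCAL}$ algorithm achieves excess $O(1+\log\rho/r^2)$ in bounded disk graphs in $O(r)$ rounds. Such algorithms also achieve ratio $O(\log\log\rho)$ in $O(1)$ rounds, and ratio $O(1)$ in $O(\log\log\rho)$ rounds.
\end{theorem}
\begin{proof}
After the preprocessing, run Algorithm~\ref{alg:frac} and compute a partition from Lemma~\ref{lem:classes}. By integrality of flows, each class can place its clients so that every vertex receives at most the ceiling of the fractional amount it received from that class. This takes $O(d)$ rounds and adds at most $M$ to the load.

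If $r\ge\log\log\rho$, use partition (b). Otherwise use partition (a), for which $M=O(\log\log\rho)=O(\log\rho/r^2)$. The first claim follows from Lemmas~\ref{lem:time} and~\ref{lem:load}.

For the other two claims, let each class compute an optimal placement of its own clients. The total load is at most $150+Mt$.
\end{proof}

\section{Lower Bounds}

We now show that the trade-offs of Theorems~\ref{thm:free} and~\ref{thm:aware} cannot be improved. We begin by realizing trees as bounded disk graphs. In a rooted tree, number the children of each vertex $1,2,\dots$. The \emph{cost} of the tree is the largest sum of these numbers along a path from the root.

\begin{lemma}\label{lem:embed}
A rooted tree of cost at most $q$ is a bounded disk graph with $\rho=3^q$ and all points on a line.
\end{lemma}
\begin{proof}
Place the root at $0$ with range $3^q$. If $v$ is at position $p_v$, give its $i$-th child $u$ the range $R_u=R_v/3^i$ and the position $p_u=p_v+R_u$. All ranges are at least $1$, and each vertex is adjacent to its parent. The proper descendants of $u$ lie in $(p_u,p_u+R_u/2)$.

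If $u$ is a proper ancestor of $w$ but not its parent, then $p_w-p_u>R_w$, so they are not adjacent. Now let $u$ and $w$ lie in the subtrees of the $i$-th and $j$-th children of $v$, where $i<j$. Let $R$ be the range of the $j$-th child. Then $p_u\ge p_v+3R$, while $p_w<p_v+3R/2$ and $R_w\le R$. So these are not adjacent either.
\end{proof}

\begin{theorem}\label{thm:lb1}
Let $t,s,h\ge1$ be integers and $k=4(s+1)$. There is a tree with optimal load $t$ and at most $2(t+1)k^h$ vertices that is a bounded disk graph with $\rho=3^{(k+1)h+t}$ and has the following property. Every randomized geometry-free algorithm with at most $2h-2$ rounds achieves load at most $t+s$ with probability at most $2/3$, for some assignment of IDs and port numbers.
\end{theorem}
\begin{proof}
Take the rooted tree of depth $h$ in which every vertex of depth less than $h$ has degree $k$. Call its vertices \emph{hubs}. There are at most $2k^h$ of them. Subdivide each edge by a \emph{connector}. Attach $t-1$ pendant vertices to every hub, and one more to a single hub $v^*$ of depth $h$. The result has $t+1$ vertices per hub. If connectors are numbered before pendant vertices, its cost is at most $(k+1)h+t$, and Lemma~\ref{lem:embed} applies.

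The pendant vertices of $v^*$ force load $t$. To achieve it, pair $v^*$ with one of them, and pair each connector with its neighbor that is farther from $v^*$. Paired vertices select each other, and the other pendant vertices select their hubs. So the optimal load is $t$.

Assign IDs and port numbers uniformly at random. Let $x$ be a connector adjacent to the root. Every hub within $2h-2$ hops of $x$ has $k$ connectors and $t-1$ pendant vertices. So the ball of radius $2h-1$ around $x$ has an automorphism that exchanges the two neighbors of $x$. Hence $x$ selects the root with probability $1/2$.

Let $X$ be the number of connectors that select the root. Then $\mathbb E[k-X]=k/2$. Load at most $t+s$ requires $X\le s+1=k/4$, that is, $k-X\ge3k/4$. By Markov's inequality this has probability at most $2/3$. The same bound holds for some fixed assignment.
\end{proof}

\begin{corollary}
For every integer $\alpha\ge2$, a randomized geometry-free algorithm with ratio $\alpha$ needs
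\[
\Omega\Bigl(\min\Bigl\{\frac{\log\rho}{\alpha},\ \frac{\log n}{\log\alpha}\Bigr\}\Bigr)-O(1)
\]
rounds, even on bounded disk graphs that are trees. If $n\ge\rho$, the ratio and the excess of any geometry-free algorithm with $r\ge1$ rounds are $\Omega(\log\rho/r)-O(1)$.
\end{corollary}
\begin{proof}
Take $t=1$ and $s=\alpha-1$, and let $h$ be the largest integer with $3^{(4\alpha+1)h+1}\le\rho$ and $4(4\alpha)^h\le n$. If $n\ge\rho$, the first inequality implies the second. For the last claim fix $h=\lceil r/2\rceil+1$ and take the largest admissible $\alpha$. When no admissible parameters exist, the claimed bounds are trivial.
\end{proof}

This matches Theorem~\ref{thm:free} and Corollary~\ref{cor:free}. With $\rho$ unrestricted, it shows that a constant ratio on trees needs $\Omega(\log n)$ rounds. Next, we give a bound that survives full geometric knowledge.

\begin{theorem}\label{thm:lb2}
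Let $r,s\ge1$ be integers, $m=4r+8$ and $F=ms$. There are two bounded disk graphs on a line, each with $m(F+1)$ vertices, optimal load $F$ and $\rho=3^{(m+1)F+1}$, with the following property. Every randomized location-aware algorithm with $r$ rounds has excess greater than $s$ with probability at least $1/2$ on one of them.
\end{theorem}
\begin{proof}
For $i=1,\dots,mF$, place a client $x_i$ at $3^i$ with range $\frac32\cdot3^i$. Split the clients into consecutive blocks $X_1,\dots,X_m$ of size $F$. For $j=0,\dots,m$, place a server $v_j$ at $-\frac12\cdot3^{(j-1)F+1}$ with range $\frac32\cdot3^{(j+1)F}$.

The clients are independent, since $x_i$ is at distance at least $2\cdot3^i$ from all later clients. The range of $x_i$ reaches $v_j$ if and only if $i>(j-1)F$. In that case the range of $v_j$ reaches $x_i$ if and only if $i\le(j+1)F$. So each client of $X_j$ has exactly the two neighbors $v_{j-1}$ and $v_j$. If $j'\ge j+3$, then $v_{j'}$ is at distance at least $4\cdot3^{(j+1)F}$ from $v_j$, so they are not adjacent.

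Give $v_j$ and the clients of $X_j$ the index $j$. Every edge changes the index by at most $2$. With $c=m/2$, the block $X_c$ is therefore at least $r+2$ hops from both $v_0$ and $v_m$.

Obtain $G'$ by deleting $v_0$, and $G''$ by deleting $v_m$. Keep all coordinates, ranges and IDs, and the port numbers of vertices that lose no neighbor. Both graphs have $mF$ clients and $m$ servers, so their optimal load is at least $F$. In $G'$ we achieve $F$ by letting $X_j$ select $v_j$, while $v_j$ selects a client of $X_j$. In $G''$ we do the same with $v_{j-1}$ in place of $v_j$.

Let $Y$ be the number of clients of $X_c$ that select $v_{c-1}$. These clients have the same $r$-round views in both graphs, so $Y$ has the same distribution in both. Suppose that the load is at most $F+s$.

In $G'$, the blocks $X_1,\dots,X_{c-1}$ can select only $v_1,\dots,v_{c-1}$. Hence $(c-1)F+Y\le(c-1)(F+s)$, which gives $Y\le(c-1)s$.

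In $G''$, the blocks $X_{c+1},\dots,X_m$ can select only $v_c,\dots,v_{m-1}$. Hence $cF+(F-Y)\le c(F+s)$, which gives $Y\ge F-cs=cs$.

The two conditions on $Y$ are incompatible, so one of them has probability at most $1/2$.
\end{proof}

In Theorem~\ref{thm:lb2} we have $\log\rho=O(r^2s)$, and the graphs have fewer than $\rho$ vertices. This gives the bound that matches Theorem~\ref{thm:aware}.

\begin{corollary}
If $n\ge\rho$, every randomized location-aware algorithm with $r\ge1$ rounds has excess $\Omega(\log\rho/r^2)-O(1)$ in bounded disk graphs. In particular, constant excess needs $\Omega(\sqrt{\log\rho})-O(1)$ rounds.
\end{corollary}

\end{document}
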